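# A Short Proof of the Exactness Condition for the Boolean Relaxation of Sparse Group Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Wang et al. (2023) that characterizes when the Boolean relaxation of a sparse group model is exact. Their conditions amount to saying that one affine function is non-positive on a polytope. Sufficiency then takes one line, and necessity follows by minimizing a sum of squares. No normal cone formula, Karush–Kuhn–Tucker (KKT) theorem or minimax theorem is used. The published necessity statement fails in the presence of ties. We correct it and show that the published conditions characterize sharp minimizers. We also derive the recovery guarantees for both random ensembles of Wang et al. from one leave-one-out lemma.

## 1 Introduction

Sparse models are attractive because they are easy to interpret and can be learned from few samples. When features come in groups, one may wish to use few features and also few groups. A common approach encourages both through a norm penalty, as in the sparse group Lasso (Simon et al., 2013).

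A second approach imposes cardinality constraints, encodes them by Boolean variables, and relaxes these variables to $[0,1]$. Pilanci et al. (2015) developed it for individual features, and Wang et al. (2023) extended it to groups. The main theorem of the latter paper, their Theorem 2.2, characterizes exactness by two thresholds. Its proof differentiates the objective and computes the normal cone of the feasible polytope. This produces a KKT system with seven kinds of multipliers. Five kinds are then constructed case by case for sufficiency, and eliminated case by case for necessity.

In this paper, we work with the two thresholds throughout. We make three **contributions**:

1) We prove the exactness theorem in three short steps (Section A.1). The only existence result needed is that a coercive lower semicontinuous function attains its minimum. The objective is never differentiated, so nonsmooth losses such as the hinge loss need no separate treatment.

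2) We settle the role of the two strict inequalities in the published statement. Sufficiency holds as published. Necessity holds when they are made weak, and is false otherwise. The same proof identifies exactly when the strict version holds.

3) We prove the two random-ensemble theorems from one lemma in place of three, without singular value estimates or concentration on the sphere. For the second ensemble, we make explicit a normalization that the published proof uses and that cannot simply be omitted.

### 1.1 Related Works

The closest work is Wang et al. (2023), to whom the formulation, the threshold conditions and the two recovery theorems are due. We know of no other proof of their theorem. Without groups, the criterion is due to Pilanci et al. (2015). Bertsimas et al. (2020, Section 2.2.1) explain its sufficiency through Sion's minimax theorem, and Atamtürk & Gómez (2020) obtain a related statement through Fenchel duality. Both arguments finish by selecting the $k$ largest scores, which does not handle a second constraint on groups. Dong (2016) and Hou et al. (2026) study stronger semidefinite relaxations of the ungrouped problem.

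Our tools are classical, and our contribution is the short route they give to these theorems. The affine function is a partial Lagrangian. Our necessity step is an instance of the convex theorem of the alternative (Fan et al., 1957). We prove that step directly by summing squared violations, a device used by Brown & von Neumann (1950) for games and by McShane (1973) for multiplier rules. Sharp minimizers are discussed by Polyak (1987). Leaving out one predictor is a standard technique in high-dimensional regression; see, e.g., El Karoui et al. (2013).

## 2 Exactness of the Boolean Relaxation

Section 2.1 recalls the model and its relaxation. Section 2.2 states the exactness theorem and specializes it to least squares.

### 2.1 The Sparse Group Model and Its Relaxation

Let $X\in\mathbb R^{n\times d}$ have columns $X_p$, and let $y_1,\dots,y_n$ be the labels. The groups $g_1,\dots,g_b$ partition the $d$ features. Fix $\rho>0$ and positive integers $k,h$. The model minimizes $\sum_i f((Xw)_i;y_i)+\frac\rho2\|w\|_2^2$ over vectors $w$ that use at most $k$ features from at most $h$ groups.

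Each loss $f(\cdot;y_i)$ is a real-valued convex function. Section A.3 also allows the value $+\infty$. Put $f^*(s;y_i)=\sup_t\{st-f(t;y_i)\}$ and $\phi(v)=\sum_i f^*(v_i;y_i)$. The function $\phi$ is convex, lower semicontinuous and finite somewhere. Taking $t=\pm1$ shows that $\phi(v)\ge\|v\|_1-C$ for a constant $C$. For $u\in[0,1]^d$ we may therefore define

$$
L(u,v)=-\frac1{2\rho}\sum_{p=1}^d u_p(X_p^\top v)^2-\phi(v),\qquad H(u)=\max_{v\in\mathbb R^n}L(u,v).
$$

Consider the polytopes

$$
K=\{(u,z)\in[0,1]^d\times[0,1]^b: u_p\le z_j\text{ whenever }p\in g_j\},
$$

$$
\Omega=\Big\{(u,z)\in K:\ \sum_p u_p\le k,\ \sum_j z_j\le h\Big\},
$$

and let $\Gamma$ be the set of Boolean points of $\Omega$. The Boolean form of the model and its relaxation (Wang et al., 2023) are

$$
P^*=\min_{(u,z)\in\Gamma}H(u),\qquad P_{\rm BR}=\min_{(u,z)\in\Omega}H(u).
$$

All results below concern these two programs.

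### 2.2 Theoretical Conditions for Exactness

Fix $\hat x=(\hat u,\hat z)\in\Gamma$ that selects a set $S$ of exactly $k$ features and a set $T$ of exactly $h$ groups. Write $t_+=\max\{t,0\}$. Given $\theta=(v,\lambda_k,\lambda_h)\in\mathbb R^n\times[0,\infty)^2$, define the *scores* $a_p=(X_p^\top v)^2$. We call $\theta$ a *certificate* if the following hold.

- **(C0)** $v$ maximizes $L(\hat u,\cdot)$.
- **(C1)** For $j\in T$: $a_p\ge\lambda_k$ if $p\in g_j\cap S$, and $a_p\le\lambda_k$ if $p\in g_j\setminus S$.
- **(C2)** For $j\in T$: $\sum_{p\in g_j\cap S}(a_p-\lambda_k)\ge\lambda_h$.
- **(C3)** For $j\notin T$: $\sum_{p\in g_j}(a_p-\lambda_k)_+\le\lambda_h$.

A certificate is *strict* if "$\ge$" can be replaced by "$>$" in (C1) and (C2). This is exactly the system (5)–(9) of Wang et al. (2023).

**Theorem 2.1.**

(a) *The point $\hat x$ solves $P_{\rm BR}$ if and only if it has a certificate.*

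(b) *The point $\hat x$ has a strict certificate if and only if it is a sharp minimizer, meaning that for some $c>0$,*

$$
H(u)\ge H(\hat u)+c\|x-\hat x\|_1\quad\text{for all }x=(u,z)\in\Omega .
$$

*In that case $\hat x$ is the unique solution of both $P_{\rm BR}$ and $P^*$.*

The proof is in Section A.1 of the supplementary materials.

**The least-squares case.** For $f(t;y)=\frac12(t-y)^2$, we have

$$
H(u)=\tfrac12\,y^\top\big(I+\rho^{-1}X\operatorname{diag}(u)X^\top\big)^{-1}y .
$$

We denote the relaxation by $L_{\rm BR}$ in this case, and put $M=(I+\rho^{-1}X_SX_S^\top)^{-1}$.

**Corollary 2.2.** *The point $\hat x$ solves $L_{\rm BR}$ if and only if some $\lambda_k,\lambda_h\ge0$ satisfy (C1)–(C3) with $a_p=(X_p^\top My)^2$. If the strict conditions hold, it is the unique solution.*

**Why necessity needs weak inequalities.** Take the squared loss with $X=I_2$, $y=(2,1)^\top$, $\rho=1$, a single group, and $k=h=1$. Then

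$$
2H(u)=\frac4{1+u_1}+\frac1{1+u_2}.
$$

At $\hat u=(1,0)$, $\hat z=1$, the scores are $a_1=a_2=1$. Thus $\lambda_k=1$, $\lambda_h=0$ certifies optimality. The solution is unique, since $H$ is strictly convex and $u_1=1$ forces $z=1$. Yet a strict certificate would require $1>\lambda_k\ge1$. So the "only if" directions of Theorem 2.2 and Corollary 2.3 of Wang et al. need the correction in Theorem 2.1(a), even when the solution is unique.

## 3 Theoretical Guarantees on Random Ensembles

We now apply Corollary 2.2 to the two ensembles of Wang et al. (2023). In both, the noise $\epsilon\sim\mathcal N(0,\gamma^2I_n)$ is independent of everything else. The proofs are in Section B.

### 3.1 Random Ensemble I

The entries of $X$ are i.i.d. $\mathcal N(0,1)$, and $y=Xw+\epsilon$. The vector $w$ is chosen independently of $X$ and has $k$ nonzero entries, each equal to $\pm1/\sqrt k$. Its support meets exactly $h$ groups. Let $\hat x$ select this support and these groups.

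**Theorem 3.1.** *There is an absolute constant $c>0$ such that, for every $0<\rho\le n$, the point $\hat x$ is the unique solution of $L_{\rm BR}$ with probability at least*

$$
1-4d\exp\Big(-\frac{c\rho^2}{nk(1+\gamma^2)}\Big).
$$

For $\gamma\ge1$ and $\rho=n^{1/2+\delta}$ with $0<\delta<1/2$, the failure probability is at most $d\exp(-\Omega(n^{2\delta}/(\gamma^2k)))$. The factor $4$ is absorbed because $\min\{1,4de^{-t}\}\le de^{-t/3}$ for $d\ge2$, and $d=1$ is trivial. This is Theorem 3.1 of Wang et al. without its second error term, $d\exp(-\Omega(n^{1-2\delta}))$. The choice $\rho=n$ shows that $O(k(1+\gamma^2)\log d)$ samples suffice.

### 3.2 Random Ensemble II

Fix $\zeta>1$, $\xi>0$, and $w\in\mathbb R^k$ with $\xi\le|w_p|\le\zeta^{1/4}\xi$ for all $p$. Let $A\in\mathbb R^{n\times k}$ and $B\in\mathbb R^{n\times(d-2k)}$ be independent standard Gaussian matrices. Let $Q$ be an orthogonal matrix, independent of them, with $Qw=w$. Set

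$$
X=[A,\ AQ,\ B],\qquad y=Aw+\epsilon=AQw+\epsilon .
$$

The first $h$ groups each contain $k/h$ columns of $A$. The next $\zeta h$ groups each contain $k/(\zeta h)$ columns of $AQ$. Columns of $B$ fill all remaining places. Let $\hat x$ select the columns of $A$ and the first $h$ groups.

**Theorem 3.2.** *For every $\zeta>1$ there is $c_\zeta>0$ such that, for every $0<\rho\le n$, the point $\hat x$ is the unique solution of $L_{\rm BR}$ with probability at least*

$$
1-4d\exp\Big(-\frac{c_\zeta\,\rho^2\xi^2}{n(\|w\|_2^2+\gamma^2)}\Big).
$$

*For $\zeta\ge4$, the constant can be chosen independently of $\zeta$.*

When $\|w\|_2\le1\le\gamma$ and $\rho=n^{1/2+\delta}$, this gives Theorem 3.2 of Wang et al., again without its second error term. Their statement omits the normalization $\|w\|_2\le1$, but their proof uses it through their Lemma D.2. Section B.3 shows that the published bound is false for unrestricted $w$.

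## 4 Conclusion

The exactness conditions for the sparse group relaxation express a single affine inequality. This gives a direct proof of the characterization and explains the difference between its weak and strict forms. For both Gaussian ensembles, the conditions can be checked by removing one column at a time.

# Supplementary Materials

## A Proofs for the Exactness Conditions

### A.1 Proof of Theorem 2.1

*Proof of (a).* For $x=(u,z)\in K$ and $\theta=(v,\lambda_k,\lambda_h)\in\mathbb R^n\times[0,\infty)^2$, let

$$
\Delta(x,\theta)=2\rho\big(H(\hat u)-L(u,v)\big)+\lambda_k\Big(k-\sum_p u_p\Big)+\lambda_h\Big(h-\sum_j z_j\Big).
$$

This function is convex in $\theta$. It is affine in $x$ when $\phi(v)<\infty$, and equals $+\infty$ otherwise. Consider the condition

$$
\Delta(x,\theta)\le0\quad\text{for all }x\in K. \tag{1}
$$

**Step 1: $\theta$ is a certificate if and only if (1) holds.** We have $\Delta(\hat x,\theta)=2\rho(H(\hat u)-L(\hat u,v))\ge0$, with equality exactly under (C0). So (1) says that (C0) holds and that $\hat x$ maximizes $\Delta(\cdot,\theta)$ on $K$.

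Put $s_j=\sum_{p\in g_j}(a_p-\lambda_k)_+$. Up to a term independent of $x$, the function $\Delta$ is the sum over $j$ of the left side of

$$
\sum_{p\in g_j}(a_p-\lambda_k)u_p-\lambda_hz_j\ \le\ (s_j-\lambda_h)z_j\ \le\ (s_j-\lambda_h)_+ . \tag{2}
$$

Since the groups are disjoint, all these upper bounds are attained together, at $z_j=\mathbf 1[s_j>\lambda_h]$ and $u_p=z_j\mathbf 1[a_p>\lambda_k]$. Hence $\hat x$ is a maximizer exactly when it makes both inequalities tight for every $j$. For $j\in T$, tightness of the first is (C1), and then tightness of the second is (C2). For $j\notin T$, the first is always tight, and tightness of the second is (C3).

**Step 2: (1) implies optimality.** For $x\in\Omega$, we have $2\rho(H(\hat u)-H(u))\le\Delta(x,\theta)\le0$.

**Step 3: optimality implies (1) for some $\theta$.** Let $V$ be the finite set of vertices of $K$, and put

$$
\Phi(\theta)=\sum_{x\in V}\big(\Delta(x,\theta)_+\big)^2 .
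$$

This function is lower semicontinuous and finite somewhere. It tends to infinity with $\|\theta\|$, because $0\in V$ and

$$
\Delta(0,\theta)=2\rho\big(H(\hat u)+\phi(v)\big)+k\lambda_k+h\lambda_h .
$$

So it has a minimizer $\hat\theta$. Let $\pi_x=\Delta(x,\hat\theta)_+$. If every $\pi_x$ is zero, then $\hat\theta$ satisfies (1), since $\Delta$ is affine in $x$.

Suppose otherwise. For any $\theta$ with $\phi(v)<\infty$ and any $t\in[0,1]$, minimality and convexity give

$$
\Phi(\hat\theta)\le\Phi\big((1-t)\hat\theta+t\theta\big)\le\sum_{x\in V}\big((1-t)\Delta(x,\hat\theta)+t\Delta(x,\theta)\big)_+^2 .
$$

Equality holds at $t=0$, so the right side has a non-negative derivative there. That is, $\sum_x\pi_x\Delta(x,\theta)\ge\sum_x\pi_x^2$. The weighted average $\bar x=(\bar u,\bar z)=\sum_x\pi_xx/\sum_x\pi_x\in K$ therefore satisfies

$$
\Delta(\bar x,\theta)\ge\frac{\sum_x\pi_x^2}{\sum_x\pi_x}>0\quad\text{for all }\theta .
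$$

Letting $\lambda_k\to\infty$, and separately $\lambda_h\to\infty$, shows that $\bar x\in\Omega$. Setting $\lambda_k=\lambda_h=0$ and taking the infimum over $v$ shows that $H(\bar u)<H(\hat u)$. This contradicts optimality. $\square$

*Proof of (b).* Let $m(x)=\sum_{p\in S}(1-u_p)+\sum_{j\in T}(1-z_j)$. On $\Omega$, the cardinality constraints give $m(x)\le\|x-\hat x\|_1\le2m(x)$. So sharpness means that, for some $\varepsilon>0$,

$$
2\rho\big(H(\hat u)-H(u)\big)+\varepsilon m(x)\le0\quad\text{on }\Omega. \tag{3}
$$

Since $m$ is affine and $m(\hat x)=0$, Steps 1–3 apply to $\Delta+\varepsilon m$. They show that (3) holds exactly when some $\theta$ satisfies (C0)–(C3) with two changes: $a_p$ becomes $a_p-\varepsilon$ for $p\in S$, and $\lambda_h$ becomes $\lambda_h+\varepsilon$ in (C2). A given $\theta$ satisfies these conditions for some $\varepsilon>0$ exactly when it is a strict certificate. $\square$

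### A.2 Proof of Corollary 2.2

For the squared loss, $\phi(v)=\frac12\|v\|_2^2+y^\top v$. Hence $L(\hat u,v)=-\frac12v^\top M^{-1}v-y^\top v$, and (C0) means $v=-My$. Now apply Theorem 2.1. $\square$

### A.3 Losses That Take the Value $+\infty$

This subsection is not needed for real-valued losses. Suppose the losses are only closed, proper and convex. Define $H$ by a supremum, and assume that at $\hat u$ it is attained at some $v^0$, as (C0) presupposes. The only part of Section A.1 that needs a new argument is that $\Phi$ attains its minimum.

Optimality of $v^0$ shows that $t=-\rho^{-1}X_SX_S^\top v^0$ is a subgradient of $\phi$ at $v^0$. Write $t=X\hat w$. Then

$$
\phi(v)=\text{const}+\hat w^\top X^\top v+\sum_i e_i(v_i),
$$

where $e_i(s)=f^*(s;y_i)-f^*(v_i^0;y_i)-t_i(s-v_i^0)\ge0$. Each $e_i$ is closed and convex, so its zero set is a closed interval $I_i\ni v_i^0$.

Take a minimizing sequence for $\Phi$. Along it, $\Delta$ is bounded above at every point of $K$. Use the point whose coordinates all equal a positive number less than $\min\{k/d,h/b\}$. This shows that $X^\top v$, $\lambda_k$, $\lambda_h$ and all $e_i(v_i)$ stay bounded. By convexity, the values $v_i$ lying outside $I_i$ are bounded too.

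Pass to a subsequence on which $J=\{i:v_i\in I_i\}$ is constant and on which $X^\top v$, $\lambda_k$, $\lambda_h$ and $(v_i)_{i\notin J}$ converge. A linear image of the polyhedron $\prod_{i\in J}I_i$ is closed. We can therefore complete the limiting coordinates by values $v_i\in I_i$, $i\in J$, so that $X^\top v$ equals its limit. By lower semicontinuity of the $e_i$, the resulting point minimizes $\Phi$. $\square$

## B Analysis of the Random Ensembles

Put $r_p=(1/n+1/\rho)X_p^\top My$. Conditions (C1)–(C3) are unchanged when the scores and thresholds are multiplied by a common positive number. It therefore suffices to check them with $a_p=r_p^2$. Lemma B.1 in Section B.4 shows that $r_p$ is close to the true coefficient.

### B.1 Proof of Theorem 3.1

Condition on $w$, and apply Lemma B.1 with $\xi=1/\sqrt k$ and $\alpha=1/3$. By a union bound, with the stated probability, $|r_p|\ge2\xi/3$ on $S$ and $|r_p|\le\xi/3$ outside $S$. Then $\lambda_k=\xi^2/9$ and $\lambda_h=0$ satisfy the strict conditions. $\square$

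### B.2 Proof of Theorem 3.2

Choose $\alpha\in(0,1/2)$ with $(1+\alpha)^2<(1-2\alpha)\sqrt\zeta$. For $\zeta\ge4$, the value $\alpha=1/10$ works.

Condition on $Q$. Each of $[A,B]$ and $[AQ,B]$ is a standard Gaussian matrix. With coefficient vector $(w,0)$, they give the same $y$ and the same $M$, because $Qw=w$ and $QQ^\top=I$. Apply Lemma B.1 to both, and take a union bound over the $d$ columns of $X$. With the stated probability,

$$
\begin{aligned}
|r_p|&\ge(1-\alpha)\xi &&\text{on the columns of }A,\\
|r_p|&\le(1+\alpha)\zeta^{1/4}\xi &&\text{on the columns of }AQ,\\
|r_p|&\le\alpha\xi &&\text{on the columns of }B.
\end{aligned}
$$

Set $\lambda_k=\alpha^2\xi^2$ and $\lambda_h=(1+\alpha)^2\xi^2k/(h\sqrt\zeta)$. The strict form of (C1) holds since $\alpha<1/2$. Each sum in (C2) is at least $(1-2\alpha)\xi^2k/h>\lambda_h$. Each sum in (C3) has at most $k/(\zeta h)$ nonzero terms, each at most $(1+\alpha)^2\sqrt\zeta\,\xi^2$, so it is at most $\lambda_h$. $\square$

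### B.3 The Normalization in Ensemble II

Fix any integer $\zeta\ge2$, and let $n\to\infty$ through multiples of $\zeta$. Take $k=n$, $h=1$, $w=(1,\dots,1)$, $\xi=\gamma=1$, $\rho=n^{3/4}$, and $\zeta+1$ groups of size $2k$. The success probability printed in Theorem 3.2 of Wang et al. then tends to one.

Let $v=My$, which is nonzero almost surely. An $n\times n$ standard Gaussian matrix satisfies $\Pr[\|A\|_{\rm op}>3\sqrt n]\le e^{-n/2}$ (Davidson & Szarek, 2001, Theorem II.13). So, with probability tending to one,

$$
\min_{p\in S}(X_p^\top v)^2\le\|A^\top v\|_2^2/k\le9\|v\|_2^2 .
$$

The first group also contains $k$ columns of $B$, which is independent of $v$. For these columns, the ratios $(X_p^\top v)^2/\|v\|_2^2$ are independent $\chi_1^2$ variables. Their maximum exceeds $9$ with probability tending to one. Thus no $\lambda_k$ satisfies (C1), and by Corollary 2.2 the actual success probability tends to zero.

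### B.4 Technical Lemma

We use the standard chi-square tail bound (Wainwright, 2019, Section 2.1.3):

$$
\Pr[\chi_\ell^2\ge\ell+t]\le e^{-t^2/(8\ell)},\qquad \Pr[\chi_\ell^2\le\ell-t]\le e^{-t^2/(8\ell)}\qquad(0\le t\le\ell). \tag{4}
$$

**Lemma B.1.** *Let $X$ be a standard Gaussian matrix with $n$ rows, and let $y=Xw+\epsilon$ with independent $\epsilon\sim\mathcal N(0,\gamma^2I_n)$. Suppose the fixed vector $w$ has support $S$ of size $k\ge1$, with $|w_p|\ge\xi>0$ on $S$. For $0<\rho\le n$, define $M$ and $r_p$ as above, and put*

$$
\sigma^2=\|w\|_2^2+\gamma^2,\qquad E=\frac{\rho^2\xi^2}{n\sigma^2}.
$$

*Then, for every index $p$ and every $\alpha\in(0,1]$,*

$$
\Pr\big[|r_p-w_p|>\alpha\max\{|w_p|,\xi\}\big]\le4e^{-\alpha^2E/288}.
$$

*Proof.* Put $\tau=\alpha/3$, so that the claimed bound is $4e^{-\tau^2E/32}$. Since $\sigma^2\ge k\xi^2$, we have $E\le n/k$. If $k>\tau n/2$, the bound exceeds one. We may therefore assume $k\le\tau n/2$.

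Remove column $p$ by setting

$$
N=\big(I+\rho^{-1}X_{S\setminus\{p\}}X_{S\setminus\{p\}}^\top\big)^{-1},\qquad y'=y-w_pX_p .
$$

The pair $(N,y')$ is independent of $X_p$. Let $q=X_p^\top NX_p$ and $\eta=X_p^\top Ny'/\rho$.

If $p\notin S$, then $r_p=(1+\rho/n)\eta$. If $p\in S$, then $M^{-1}NX_p=(1+q/\rho)X_p$, which gives

$$
r_p-w_p=\frac{\rho}{q+\rho}\Big[\Big(\frac qn-1\Big)w_p+\Big(1+\frac\rho n\Big)\eta\Big].
$$

In both cases,

$$
|r_p-w_p|\le|q/n-1|\,|w_p|+2|\eta| . \tag{5}
$$

*We first bound $q$.* The eigenvalues of $N$ lie in $(0,1]$, and at least $n-k$ of them equal one. Given $N$, the variable $q$ thus lies between a $\chi^2_{n-k}$ variable and a $\chi^2_n$ variable. By (4),

$$
\Pr[|q/n-1|>\tau]\le2e^{-\tau^2n/32}\le2e^{-\tau^2E/32}.
$$

*We next bound $\eta$.* Given $(N,y')$, the variable $\rho\eta$ is a centered Gaussian with variance $\|Ny'\|_2^2\le\|y'\|_2^2$. The entries of $y'$ are i.i.d. centered Gaussians with variance at most $\sigma^2$. So, for $|s|\sigma\le1/2$,

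$$
\mathbb E\,e^{s\rho\eta}\le\mathbb E\,e^{s^2\|y'\|_2^2/2}\le(1-s^2\sigma^2)^{-n/2}\le e^{ns^2\sigma^2}.
$$

The values $s=\pm\tau\rho\xi/(2n\sigma^2)$ lie in this range. Markov's inequality then gives $\Pr[|\eta|>\tau\xi]\le2e^{-\tau^2E/4}$.

Outside these two events, (5) is at most $3\tau\max\{|w_p|,\xi\}$, as required. $\square$
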